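# Payoff Control of Strategic Users under Arbitrary Monitoring: The Limits of Zero-Determinant Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear payoff relations a fusion center can impose on users whose actions she observes with errors, and what this control costs in learning. In any finite game with fixed monitoring, a relation is enforceable with finite memory exactly when it withstands users who mix with suitable *negative* probabilities. Two memory states then suffice. Under discounting, even unbounded private memory enforces no relation beyond those available to a patient two-state machine. For monitoring that varies arbitrarily over time, we give a necessary and sufficient condition for long-run enforcement by any strategy. Finally, we treat the case where the monitoring errors are unknown because they depend on the objective being learned. For smooth, strongly convex objectives with Gaussian reports, enforcement is compatible with regret $O(G(T))$ if and only if $G(T)/T^{4/5}\to\infty$. Obedient users would allow regret $O(\log T)$.

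## 1 Introduction

A zero-determinant (ZD) strategy lets one player of a repeated game impose a linear relation on the payoffs, however the opponent behaves [2]. This is attractive for a fusion center (FC) that pays self-interested users for gradients: once rewards are tied linearly to effort, she needs no model of their behavior.

The work [1] brings this idea to distributed learning. There the FC cannot tell gradients from noise, so she classifies the reports and adapts a memory-one ZD strategy to the classification errors. The analysis assumes that she knows the users' strategy and the noise covariances. It also assumes that the gradient estimate stays large relative to the noise, which fails as the model converges.

In this work, we ask what *any* strategy can achieve. Under perfect monitoring, this question was recently settled in [3]. With observation errors, the existing ZD characterizations concern memory-one strategies and fixed error rates [4, 5, 6].

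**Challenges and Contributions.** There are three obstacles. Noisy private signals let the FC keep a hidden memory, which the usual ZD algebra does not cover. The signals may also deteriorate over time. Lastly, a learning FC must infer their quality from the same reports that she distrusts. We resolve each with matching possibility and impossibility results.

1. We characterize exact enforcement under every fixed finite monitoring structure, for all finite-memory strategies and for all strategies under discounting (Theorem 1). The proof tests the FC against users with signed mixed actions.
2. We characterize long-run enforcement of any system of linear relations under any known sequence of monitoring structures (Theorem 2). The critical amount of information in round $t$ is $1/t$.
3. We construct a learning scheme that enforces the ZD relations of [1] without knowing the users' strategies, the gradients or the covariances. It needs no validation data and tolerates collusion. We show that $T^{4/5}$ is the exact regret threshold for such schemes (Theorem 3).

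Appendix A discusses earlier work and the ideas that we borrow. Appendices B–D contain the proofs.

## 2 Payoff Control as a Repeated Game

**Stage Game: Actions, Signals and Relations.** In round $t$, the FC and a user simultaneously choose $a_t\in A$ and $b_t\in B$ from finite sets. The user may represent a coalition. The FC then observes a signal $y_t\sim P_t(\cdot|a_t,b_t)$.

A system of $\ell$ relations is a function $\varphi:A\times B\to\mathbb R^\ell$, scaled so that $\|\varphi\|\le1$. Its coordinates are typically affine combinations of the stage payoffs. The FC aims to keep
$$S_T=\sum_{t=1}^T\varphi(a_t,b_t)$$
close to zero. We write $\mathcal P(A)$ for the set of mixed actions. We extend $\varphi(x,q)$ and $P_t(\cdot|a,q)$ linearly to $x\in\mathcal P(A)$ and $q\in\mathbb R^B$.

**Strategies.** The FC may randomize and use all her past actions and signals. A *machine* is a strategy with finitely many internal states. Each state prescribes a mixed action, and the next state is drawn from a fixed distribution that depends on the state, the action and the signal.

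A user is *blind* if he follows a sequence of actions fixed in advance. He is *informed* if he sees the entire past and the FC's internal state. In Theorems 1 and 2, necessity holds against blind users and sufficiency against informed ones. These theorems therefore apply whatever the user observes about the past.

**The Reward Game.** In [1], let $a=1$ denote a reward and $b=1$ denote cooperation, with $a,b\in\{0,1\}$. Both payoffs are linear in $(a,b)$, so the relations of interest are
$$\varphi(a,b)=a-\lambda b-\mu,\qquad \lambda>0,\quad\mu\ge0,\quad\lambda+\mu\le1. \tag{1}$$
Extortion is the case $\mu=0$.

If a reward is worth $r$ and cooperation costs $c$, the user earns $r\varphi+r\mu+(\lambda r-c)b$ per round. When $\lambda r>c$, enforcing (1) thus makes full cooperation optimal up to $o(T)$. In [1], a reward may also depend on the current signal. Postponing rewards by one round changes $S_T$ by at most one, so long-run statements are unaffected.

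## 3 Enforceable Relations and Their Cost in Learning

### 3.1 Fixed Monitoring and Signed Actions

Let $\ell=1$ and $P_t=P$, with finitely many signals. For $x\in\mathcal P(A)$, define
$$Q(x)=\Big\{q\in\mathbb R^B:\ \sum_bq_b=1,\quad P(y|a,q)\ge0\ \text{ for all }y\text{ and all }a\in\operatorname{supp}x\Big\}.$$
A vector in $Q(x)$ may have negative entries, but it still generates a proper signal distribution.

Call $x$ *raising* if $\inf_{q\in Q(x)}\varphi(x,q)\ge0$, and *lowering* if $\sup_{q\in Q(x)}\varphi(x,q)\le0$. Either property is *strict* if its inequality is strict. Call $\varphi$ *trivial* if some $x$ has $\varphi(x,b)=0$ for all $b$. A trivial relation is enforced by repeating that action.

**Theorem 1.** *(i) The following are equivalent.*

- *(a) Some machine achieves $\mathbb ES_T/T\to0$ against every blind user.*
- *(b) A raising action and a lowering action exist.*
- *(c) A two-state machine keeps $|\mathbb ES_T|$ bounded, uniformly over $T$ and informed users.*

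*(ii) If $\varphi$ is nontrivial, the following are equivalent.*

- *(a) For some $\delta\in(0,1)$, some strategy of arbitrary memory achieves $\mathbb E\sum_t\delta^{t-1}\varphi(a_t,b_t)=0$ against every blind user.*
- *(b) A raising action and a lowering action exist, at least one of them strict.*
- *(c) For every $\delta$ close enough to $1$, a two-state machine achieves this equality against every informed user.*

The reason is that an exact relation is a multi-affine identity in the user's mixing weights. It therefore persists when those weights become negative.

**Remark 1.** In the reward game, suppose the classifier outputs "cooperative" with probability $\Phi$ under cooperation and $\Psi<\Phi$ under defection. Condition (i)(b) becomes
$$\mu\ge\frac{\lambda\Psi}{\Phi-\Psi},\qquad 1-\mu\ge\frac{\lambda(1-\Psi)}{\Phi-\Psi}.$$
In particular, no finite memory can enforce a slope $\lambda>\Phi-\Psi$.

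**Remark 2.** Suppose all signals have positive probability under all action pairs, and some $b_0$ satisfies $\varphi(a,b_0)\ge0$ for all $a$. Extortion in the prisoner's dilemma has this form, with $b_0$ being defection. Since $b_0$ is interior to $Q(x)$ within the hyperplane $\sum_b q_b=1$, a lowering action must satisfy $\varphi(x,\cdot)\equiv0$. Arbitrarily small noise thus rules out exact discounted extortion for every strategy.

### 3.2 Time-Varying Monitoring

Now let $\ell$ be arbitrary, and let $P_1,P_2,\ldots$ be any sequence known to the FC, on any measurable signal spaces. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $q,q'\in\mathcal P(B)$ and $u\in\mathbb R^\ell$, define
$$I_t(q,q')=\max_aH^2\big(P_t(\cdot|a,q),P_t(\cdot|a,q')\big),$$
$$\omega_t(x)=\max\big\{\|\varphi(x,q)-\varphi(x,q')\|_\infty:\ I_t(q,q')\le1/t\big\},$$
$$g_t(u)=\min_{x\in\mathcal P(A)}\Big[\omega_t(x)+\max_b\langle u,\varphi(x,b)\rangle\Big].$$
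The quantity $\omega_t(x)$ is the largest change in $\varphi$ that the user can hide below information level $1/t$.

**Theorem 2.** *The following are equivalent.*

- *(a) Some strategy achieves $\|\mathbb ES_T\|=o(T)$ uniformly over blind users.*
- *(b) For every $u\in\mathbb R^\ell$ and $\gamma\in(0,1)$,*
$$\limsup_{T\to\infty}\frac1T\sum_{\gamma T<t\le T}g_t(u)\le0. \tag{2}$$
- *(c) Some strategy achieves $\mathbb E\max_{t\le T}\|S_t\|=o(T)$ uniformly over informed users.*

**Corollary 1.** *In the reward game, let $H_t$ be the Hellinger distance between the signal distributions under cooperation and defection. Relation (1) is enforceable in the sense of Theorem 2 if and only if $\{t:tH_t^2\le C\}$ has density zero for every constant $C$.*

Thus long-run extortion survives any fixed informative classifier, although it needs unbounded memory when $\Psi>0$. For reports distributed as $\mathcal N(m_t,I)$ or $\mathcal N(0,I)$ with known $m_t$, the critical gradient size is $t^{-1/2}$. We next show that the threshold is much higher when the FC has to learn.

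### 3.3 Joint Learning and Effort Estimation

We use the Gaussian report model of [1], with $K\ge1$ users. Fix $0<\alpha<L$. An *instance* consists of:

- an $\alpha$-strongly convex, $L$-smooth function $F:\mathbb R^n\to\mathbb R$, with minimizer $\theta^*$ in the unit ball;
- a measurable covariance field $\Sigma(\theta)\preceq2I$.

In round $t$, the FC broadcasts $\theta_t$. User $k$ chooses $b_{k,t}\in\{0,1\}$ and, if he defects, a covariance $\Xi_{k,t}\preceq2I$. The reports are then drawn independently:
$$Y_{k,t}\sim\begin{cases}\mathcal N(\nabla F(\theta_t),\Sigma(\theta_t)),&b_{k,t}=1,\\ \mathcal N(0,\Xi_{k,t}),&b_{k,t}=0.\end{cases}$$
The users may know the instance, see the entire past and collude. The FC knows only the stated bounds.

A *scheme* chooses the iterates and the rewards $a_{k,t}\in\{0,1\}$. It *enforces* (1) if, for every $k$,
$$\mathbb E\Big|\sum_{t\le T}(a_{k,t}-\lambda b_{k,t}-\mu)\Big|=o(T)$$
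uniformly over instances and user strategies. Its regret is $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}(F(\theta_t)-F(\theta^*))$.

Our scheme estimates how often each user cooperated, without classifying individual reports. It uses sines, which have mean zero under any symmetric noise. Put $z=1/(6L)$ and
$$s_j(p,w,\rho)=p\,\rho^{j^2}\sin(jw)\quad(j=1,2,3),$$
$$\Theta(w_0)=\{(p,w,\rho):0\le p\le1,\ \ w_0\le|w|\le\tfrac12,\ \ e^{-z^2}\le\rho\le1\}.$$
Let $M_i\le i$ be a nondecreasing sequence of powers of two that tends to infinity.

**Algorithm 1: Self-calibrating ZD learning.** Start from $\bar\theta=0$. In the block of rounds $(2^i,2^{i+1}]$, set
$$M=M_i,\qquad N=2^i/M,\qquad\varepsilon=M^22^{-i/10},\qquad w_0=\alpha z\varepsilon/M.$$
Ignore finitely many initial blocks, so that $\varepsilon\le1$. Split the block into $M$ epochs of length $N$. In each epoch:

1. Draw $U$ uniformly from $[-1,1]$, and broadcast $\theta=\bar\theta+\varepsilon Ue_1$ throughout the epoch.
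2. In each round, reward user $k$ with probability $\mu+\lambda\hat p_k$. Here $\hat p_k$ comes from the previous epoch, and is $0$ in the first epoch of a block.
3. At the end, compute $\hat s_{k,j}=N^{-1}\sum_t\sin(jz\langle e_1,Y_{k,t}\rangle)$. Let $\hat p_k$ be the first coordinate of a minimizer of $\|s(p,w,\rho)-\hat s_k\|_\infty$ over $\Theta(w_0)$.
4. Replace $\bar\theta$ by the projection of $\bar\theta-\bar Y/L$ onto the unit ball, where $\bar Y$ is the mean of all reports in the epoch.

### 3.4 Regret Results

**Theorem 3.** *(i) Consider any scheme that enforces (1). Let $F(\theta)=\frac{\alpha+L}4\|\theta\|^2$ and $\Sigma=I$, and let all users always cooperate. Then, for every constant $C_0>0$,*
$$\mathbb E\,\#\{t\le T:\|\theta_t\|\le C_0T^{-1/10}\}=o(T).$$
*In particular, $\mathrm{Reg}_T/T^{4/5}\to\infty$.*

*(ii) Let $G(T)/T^{4/5}\to\infty$. If $M_i$ grows slowly enough, Algorithm 1 enforces (1) and has $\mathrm{Reg}_T=O(G(T))$ on every instance. The regret bound holds whenever at least half of the reports in each block are cooperative.*

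Without enforcement, stochastic gradient descent has regret $O(\log T)$ with cooperative users [17]. The gap comes from an ambiguity. Full effort on one objective resembles partial effort on a steeper one, and suitable covariances make the first four moments of the reports agree. A gradient of size $m$ then supplies only $O(m^{10})$ information per round.

## 4 Future Directions

Theorem 1(ii) identifies the relations that are enforceable at some discount factor. It does not identify the smallest such factor, which private memory might lower.

Theorem 3 concerns the broadcast iterates, so a model that the FC keeps to herself could converge faster. Its lower bound uses objectives whose curvature changes on small scales, and may weaken under higher-order smoothness. As in [1], defectors send noise. The enforcement proof covers any symmetric noise, but it does not cover users who forge plausible gradients.

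## Appendix A: Related Work

**ZD strategies.** Under perfect monitoring, Ueda [7] characterizes the existence of memory-one ZD strategies. Dimou and McAvoy [3] allow arbitrary memory and show that two-point strategies suffice. In that setting $Q(x)=\mathcal P(B)$, and signed actions play no role. Observation errors are studied for memory-one strategies in [4, 5, 6]. In particular, [4] shows that noise prevents exact extortion within that class.

The two-state construction in Theorem 1 is the belief-free construction of [8, 9], and its telescoping identity is a form of Akin's lemma [10]. Belief-free theory imposes its conditions after every private history. Our contribution is the converse, which assumes only an ex ante identity against blind users.

**Approachability.** For fixed finite monitoring, the condition for Theorem 2(c) follows from Perchet's theorem [12]. Theorem 2 removes stationarity, including any lower bound on signal quality. Our strategy combines Blackwell's steering rule [11] with the duality between estimation and two-point testing developed in [14]. A related trade-off between information and patience, for equilibrium payoffs, appears in [13].

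**Mixture estimation.** Characteristic functions were used to estimate mixing proportions in [15]. Moment matching is a standard method for Gaussian mixture lower bounds [16]. We prove the versions needed here.

## Appendix B: Proof of Theorem 1

In both parts, (c) clearly implies (a).

**Lemma 1.** *If $f\in\mathbb R^B$ satisfies $f\cdot q\ge0$ on $Q(x)$, there is a function $\xi(a,y)\ge0$ with $\mathbb E_{x,b}\,\xi=f(b)$ for all $b$.*

*Proof.* Consider the cone of $q\in\mathbb R^B$ with $P(y|a,q)\ge0$ for all $y$ and all $a\in\operatorname{supp}x$. Summing over $y$ gives $\sum_bq_b\ge0$. Adding any positive multiple of a pure action to $q$ therefore gives a positive multiple of a point of $Q(x)$. By continuity, $f\cdot q\ge0$ on the cone.

Farkas' lemma now gives $f(b)=\sum_{a\in\operatorname{supp}x}\sum_yg(a,y)P(y|a,b)$ with $g\ge0$. Take $\xi(a,y)=g(a,y)/x_a$. ∎

### B.1 Sufficiency

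Let $x^+$ be raising and $x^-$ lowering. Choose $V^+\ge0\ge V^-$ such that $\varphi(x^+,\cdot)\ge V^+$ on $Q(x^+)$ and $\varphi(x^-,\cdot)\le V^-$ on $Q(x^-)$. Lemma 1 gives $\xi^\pm\ge0$ with
$$\mathbb E_{x^\pm,b}\,\xi^\pm=\pm\big(\varphi(x^\pm,b)-V^\pm\big).$$
In state $\pm$, the machine plays $x^\pm$ and switches state with probability $\tau\xi^\pm(a,y)$. These are valid probabilities for small $\tau>0$.

For (i), take $V^\pm=0$, and let $J_t$ indicate state $+$. Given the past, the state and $b_t$, the expectation of $J_t-J_{t+1}$ equals that of $\tau\varphi(a_t,b_t)$. Hence $|\mathbb ES_T|\le1/\tau$.

For (ii), take $V^+>V^-$ and $\tau=(1-\delta)/(\delta(V^+-V^-))$, which is small for $\delta$ near $1$. Let $V_t\in\{V^+,V^-\}$ be the value attached to the current state. With the same conditioning,
$$V_t=\mathbb E\big[(1-\delta)\varphi(a_t,b_t)+\delta V_{t+1}\big].$$
Draw the initial state so that $\mathbb EV_1=0$, and telescope.

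### B.2 Necessity for Machines

Fix a machine satisfying (i)(a). Let $\Omega_b$ be its transition matrix under user action $b$, and $f_b$ the column vector of expected values of $\varphi$ in its states. Extend both linearly to $q\in\mathbb R^B$. For a finite word $\beta$ of user actions, let $\Omega_\beta$ be the product matrix and $f_\beta$ the vector of expected totals over the word.

Let $\Omega$ and $f$ correspond to the uniform mixed action, and let $\Pi$ be the Cesàro limit of the powers of $\Omega$. Choose $h$ solving the Poisson equation $f=\Pi f+(I-\Omega)h$. Put $\pi=\pi_1\Pi$, where $\pi_1$ is the initial distribution. We claim that
$$\pi f_\beta=\pi h-\pi\Omega_\beta h\qquad\text{for every word }\beta. \tag{3}$$

To see this, let the user play uniformly for $j$ rounds and then play independent blocks. Each block is $\beta$ with probability $\epsilon\in[0,1)$, and otherwise one uniform round. The transition matrix and payoff vector of a block are
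$$\Omega^\epsilon=(1-\epsilon)\Omega+\epsilon\Omega_\beta,\qquad f^\epsilon=(1-\epsilon)f+\epsilon f_\beta.$$
This user is a mixture of blind users, and the block lengths are bounded. By bounded convergence, the long-run payoff per block is zero. Thus $\pi_1\Omega^j\Pi^\epsilon f^\epsilon=0$, where $\Pi^\epsilon$ is the Cesàro limit for the block chain. Averaging over $j$ gives $\pi^\epsilon f^\epsilon=0$, with $\pi^\epsilon=\pi\Pi^\epsilon$.

Each recurrent class of $\Omega$ is closed under every $\Omega_b$ and is irreducible under the block chain. Hence $\pi^\epsilon$ and $\pi$ give each class the same mass. Uniqueness of the stationary distribution on each class then gives $\pi^\epsilon\to\pi$ as $\epsilon\to0$.

Since $\Pi f$ is constant on each class, $\pi^\epsilon\Pi f=\pi f$, and this is zero by the case $\epsilon=0$. Stationarity gives $(1-\epsilon)\pi^\epsilon(I-\Omega)=\epsilon\pi^\epsilon(\Omega_\beta-I)$. Therefore
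$$0=\pi^\epsilon f^\epsilon=\epsilon\,\pi^\epsilon(f_\beta+\Omega_\beta h-h).$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ proves (3).

Let $\mathcal V$ be the linear span of the vectors $\pi\Omega_\beta$, including $\pi$ itself. It is invariant under every $\Omega_q$. Subtracting (3) for $\beta$ from (3) for $\beta b$, and using linearity, gives
$$\nu f_q=\nu h-\nu\Omega_qh\qquad(\nu\in\mathcal V,\ \textstyle\sum_bq_b=1). \tag{4}$$

The probability vectors in $\mathcal V$ form a nonempty compact set. Let $\nu$ maximize $\nu h$ on this set, and let $x$ be the machine's average action under $\nu$. If $q\in Q(x)$, then $\nu\Omega_q$ is again a probability vector in $\mathcal V$, because only actions in $\operatorname{supp}x$ contribute to it. By (4), $\varphi(x,q)=\nu f_q\ge0$, so $x$ is raising. A minimizer gives a lowering action in the same way.

### B.3 Necessity under Discounting

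Fix a strategy $\sigma$ satisfying (ii)(a), in behavioral form, and let $x_1$ be its first mixed action. Let $A^*$ be the set of actions that it plays with positive probability against some blind user. Let $Q^*$ denote $Q(x)$ for any $x$ with support $A^*$.

Take $q_1\in Q(x_1)$ and $q_t=q\in Q^*$ for $t\ge2$. Give each finite history of the FC the weight
$$\prod_t\sigma(a_t|\text{past})\,P(y_t|a_t,q_t).$$
A history with nonzero weight is possible against some blind user, so it uses only actions in $A^*$. All its factors are therefore nonnegative, and the weights define a stochastic process. Let $x_t\in\mathcal P(A^*)$ be the distribution of $a_t$ in this process.

Suppose the user switches to a fixed pure action after round $j$. The discounted payoff is then affine in each of $q_1,\ldots,q_j$. It vanishes when they are all pure, so it vanishes identically. Letting $j\to\infty$ gives
$$\varphi(x_1,q_1)+\sum_{t\ge2}\delta^{t-1}\varphi(x_t,q)=0. \tag{5}$$
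Taking $q_1=q$ shows that
$$v:=\inf_{q\in Q^*}\max_{a\in A^*}\varphi(a,q)\ge0.$$
By linear programming duality, the infimum is attained, and some $x^*\in\mathcal P(A^*)$ satisfies $\varphi(x^*,\cdot)\ge v$ on $Q^*$.

*Case $v=0$.* Use a minimizing $q$ in (5). The sum is nonpositive, so $\varphi(x_1,q_1)\ge0$ for every $q_1\in Q(x_1)$. Thus $x_1$ is raising.

*Case $v>0$.* Let $\bar x$ be the discounted average action against the uniform action $q_0$. Its support is $A^*$. If $P(\cdot|a,d)=0$ for all $a\in A^*$, then $q_0+d\in Q^*$ generates the same process as $q_0$, and (5) gives $\varphi(\bar x,d)=0$.

It follows that $\varphi(\bar x,q)$ is a linear function of the signal distributions $(P(\cdot|a,q))_{a\in A^*}$, and so is bounded on $Q^*$. For small $\epsilon>0$, the action $(1-\epsilon)x^*+\epsilon\bar x$ has support $A^*$ and is strictly raising.

Apply the same argument to $-\varphi$. If neither application yields a strict action, then $x_1$ is both raising and lowering, so $\varphi$ is trivial. ∎

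## Appendix C: Proof of Theorem 2

Here $C$ denotes constants that depend only on $|A|$ and $\ell$. Clearly (c) implies (a).

### C.1 Necessity

Fix a strategy satisfying (a). Its guarantee extends by averaging to fixed sequences of mixed actions. Fix $u$, $\gamma$ and $\eta\in(0,1)$.

We build a sequence $q_t$ recursively. Let $x_t$ be the distribution of $a_t$ induced by $q_1,\ldots,q_{t-1}$, and let $b_t$ maximize $\langle u,\varphi(x_t,b)\rangle$. Choose $p_t,p'_t\in\mathcal P(B)$ and a coordinate $i_t$ such that
$$I_t(p_t,p_t')\le1/t,\qquad\varphi_{i_t}(x_t,p'_t)-\varphi_{i_t}(x_t,p_t)=\omega_t(x_t).$$
Set $q_t=(1-\eta)b_t+\eta p_t$.

Split $(\gamma T,T]$ into $M$ windows of length at most $2T/M$. For a window $W$ and a coordinate $i$, form a second sequence by replacing $p_t$ with $p'_t$ whenever $t\in W$ and $i_t=i$.

By convexity of $H^2$, each modified round has conditional squared Hellinger distance at most $1/t$, whatever the history. Multiplying the resulting lower bounds on the affinities shows that the two distributions of the FC's history satisfy $H^2\le2/(\gamma M)$. Her action distributions therefore differ by at most $3/\sqrt{\gamma M}$ in $\ell_1$ norm.

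Under both sequences, the expected sum of $\varphi_i$ over $W$ is $o(T)$. Subtracting the two sums gives
$$\eta\sum_{t\in W:\,i_t=i}\omega_t(x_t)\le\frac{3|W|}{\sqrt{\gamma M}}+o(T).$$
Sum over $W$ and $i$. Since $M$ is arbitrary, $\sum_{\gamma T<t\le T}\omega_t(x_t)=o(T)$. Finally,
$$g_t(u)\le\omega_t(x_t)+\langle u,\varphi(x_t,q_t)\rangle+2\eta\|u\|.$$
The first two terms sum to $o(T)$ over $(\gamma T,T]$. Letting $\eta\to0$ proves (2).

### C.2 Sufficiency

**Lemma 2.** *Fix $t$ and $x$, and put $\tilde\omega=\omega_t(x)+1/t$. In round $t$, the FC can play a mixed action within $\ell_1$ distance $2\tilde\omega$ of $x$ and produce an estimate $\xi\in\mathbb R^\ell$ such that, for every $b$,*
$$\|\mathbb E_b\xi-\varphi(x,b)\|\le C\tilde\omega,\qquad\mathbb E_b\|\xi-\mathbb E_b\xi\|^2\le Ct\tilde\omega.$$

*Proof.* Let $f$ be one coordinate of $\varphi(x,\cdot)$. Let $R_q$ be the distribution of $(a,y)$ when $a$ is uniform and the user plays $q$. Put
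$$D(q,q')=\int\frac{(dR_q-dR_{q'})^2}{dR_q+dR_{q'}}\ \ge\ H^2(R_q,R_{q'})\ \ge\ \frac{I_t(q,q')}{|A|}.$$
By convexity, $I_t(q,q+\epsilon(q'-q))\le\epsilon I_t(q,q')$ for $\epsilon\in[0,1]$. Hence
$$|f(q)-f(q')|\le\omega_t(x)\big(1+tI_t(q,q')\big). \tag{6}$$

Let $\Gamma=4|A|t\tilde\omega$. With $c$ ranging over constants and $\zeta$ over square-integrable functions, the minimax theorem gives
$$\inf_{c,\zeta}\max_{b,\pm}\Big[\pm\big(f(b)-c-\mathbb E_{R_b}\zeta\big)+\frac{\mathbb E_{R_b}\zeta^2}\Gamma\Big]=\max_{q,q'}\Big[\frac{f(q)-f(q')}2-\frac\Gamma8D(q,q')\Big].$$
Indeed, the free constant $c$ forces the maximizer to give each sign probability $1/2$, and the minimization over $\zeta$ is then pointwise.

By (6), the right side is at most $\omega_t(x)/2$. So some $c+\zeta$ has bias at most $\tilde\omega$, with $\mathbb E_{R_b}\zeta^2\le\Gamma\tilde\omega$, for all $b$.

With probability $\epsilon=\min(1,\tilde\omega)$, play uniformly and output $c+\zeta/\epsilon$. Otherwise, play $x$ and output $c$. Use the same draw for all coordinates. Since $\tilde\omega\le3$, both bounds follow. ∎

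Assume (2). Fix a power of two $M$ and put $\epsilon=1/M$. For $T=2^i\ge M$, split $(T,2T]$ into windows $W_1,\ldots,W_M$ of length $N=\epsilon T$. The functions $g_t$ are $1$-Lipschitz. By (2) and compactness, for all large $i$,
$$\sum_{t\in W_j}g_t(\epsilon u)\le\epsilon^2N\qquad\text{for all }j\text{ and all }\|u\|\le1. \tag{7}$$

In window $j$, the FC applies Lemma 2 to a minimizer $x_t$ in $g_t(\epsilon u_j)$. The direction is $u_j=\hat Z_{j-1}/\|\hat Z_{j-1}\|$, or zero if $\hat Z_{j-1}=0$. Here $\hat Z_j$ is the sum of her estimates over the first $j$ windows. Let $Z_j$ be the corresponding sum of $\varphi(x_t,b_t)$. On every path, (7) gives
$$\langle u_j,Z_j-Z_{j-1}\rangle\le\epsilon N,\qquad\sum_{t\in W_j}\omega_t(x_t)\le2\epsilon N.$$

Thus the values $\tilde\omega$ sum to at most $3\epsilon T$ over the block. By Lemma 2 and Doob's inequality, $E=\max_j\|\hat Z_j-Z_j\|$ has expectation at most $C\sqrt\epsilon\,T$. Moreover,
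$$\|Z_j\|^2\le\|Z_{j-1}\|^2+2(T+E)\epsilon N+2EN+N^2.$$
Summing gives $\max_j\|Z_j\|^2\le3\epsilon T^2+4ET$, so $\mathbb E\max_j\|Z_j\|\le C\epsilon^{1/4}T$.

A realized partial sum in the block differs from the preceding $Z_j$ by three terms. An incomplete window contributes at most $N$, and exploration contributes at most $6\epsilon T$. The remainder is a martingale whose expected maximum is $O(\sqrt T)$. The expected maximal error in the block is therefore at most $CM^{-1/4}T$, whatever happened earlier.

Restart in every block, and let $M$ tend to infinity slowly enough that (7) holds. Summing over blocks proves (c). ∎

### C.3 Proof of Corollary 1

In the reward game, $\omega_t(x)=\omega_t$ does not depend on $x$. Always rewarding or never rewarding gives $g_t(u)\le\omega_t=g_t(0)$. Hence (2) holds exactly when the Cesàro means of $\omega_t$ tend to zero.

Let $P_p$ be the signal distribution under cooperation probability $p$. Since $\sqrt{dP_p}\le\sqrt{dP_0}+\sqrt{dP_1}$, we have $H^2(P_p,P_{p'})\ge(p-p')^2H_t^2/4$. Together with (6), this gives
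$$\frac\lambda{1+tH_t^2}\le\omega_t\le\lambda\min\Big\{1,\frac2{\sqrt{tH_t^2}}\Big\},$$
which proves the claim. ∎

## Appendix D: Proof of Theorem 3

### D.1 Lower Bound

**Lemma 3.** *For $\kappa\in[1,2]$, let $V$ take the two values $\frac13\big(1-2\kappa\pm\sqrt{2\kappa(\kappa^2-\kappa+1)}\big)$ with equal probability. Put*
$$P_{\kappa,m}=\frac1\kappa\,\mathcal N\Big(\kappa m,\,1-\frac{\kappa^2-1}3m^2\Big)+\Big(1-\frac1\kappa\Big)\mathbb E_V\,\mathcal N(0,1+Vm^2).$$
*There are absolute constants $m_0,C>0$ such that $\mathrm{KL}(\mathcal N(m,1)\,\|\,P_{\kappa,m})\le Cm^{10}$ whenever $|m|\le m_0$.*

*Proof.* Divide the two moment generating functions at $s$ by $e^{s^2/2}$, and write $w=ms$. They become $e^w$ and
$$\frac1\kappa e^{\kappa w-(\kappa^2-1)w^2/6}+\Big(1-\frac1\kappa\Big)\mathbb Ee^{Vw^2/2}. \tag{8}$$
Direct expansion gives
$$e^{\kappa w-(\kappa^2-1)w^2/6}=1+\kappa w+\frac{2\kappa^2+1}6w^2+\frac\kappa6w^3+\frac{1+4\kappa^2-2\kappa^4}{72}w^4+O(w^5),$$
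$$\mathbb Ee^{Vw^2/2}=1+\frac{1-2\kappa}6w^2+\frac{2\kappa^3+2\kappa^2-2\kappa+1}{72}w^4+O(w^6).$$
So (8) equals $1+w+w^2/2+w^3/6+w^4/24+O(w^5)$. By uniqueness of transforms, the difference of the two densities and its first four $m$-derivatives vanish at $m=0$.

Every component is Gaussian, with mean $O(m)$ and variance $1+O(m^2)$, both polynomial in $m$. For small $m_0$, the fifth $m$-derivative of the difference at $y$ is therefore at most $Ce^{-0.4y^2}$ in absolute value. The density of $P_{\kappa,m}$ is at least $C^{-1}e^{-0.6y^2}$. Both bounds are uniform in $\kappa$. Taylor's theorem gives
$$\mathrm{KL}\le\chi^2\le C'm^{10}\int e^{-0.2y^2}dy.\qquad∎$$

Let $\mathbb P$ describe the scenario in Theorem 3(i), whose gradient is $m(\theta)=L_0\theta$ with $L_0=(\alpha+L)/2$. Put $\varepsilon=C_0T^{-1/10}$. Choose a smooth function $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
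$$\kappa(\theta)=1+\eta\,\psi(\|\theta\|/\varepsilon).$$

The field $\kappa(\theta)m(\theta)$ is the gradient of a radial function $\tilde F$. Its Hessian eigenvalues are $L_0\kappa$ in tangential directions and $L_0(\kappa+\eta r\psi'(r))$ in the radial direction, where $r=\|\theta\|/\varepsilon$. They lie in $[\alpha,L]$ for some $\eta\in(0,1]$ independent of $T$.

Define a second scenario $\tilde{\mathbb P}$ with objective $\tilde F$ and covariance field
$$\tilde\Sigma=I-\tfrac13(\kappa^2-1)mm^\top.$$
Each user independently cooperates with probability $1/\kappa(\theta_t)$. Otherwise he draws $V$ as in Lemma 3 and uses $\Xi=I+Vmm^\top$. All these covariances are admissible for large $T$.

The report distributions in the two scenarios agree when $\|\theta_t\|\ge2\varepsilon$. Otherwise they differ only in the direction of $m(\theta_t)$, where Lemma 3 applies. By the chain rule, the two distributions of the FC's transcript satisfy
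$$\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=O(KT\varepsilon^{10})=O(1).$$
For every transcript event $\mathcal E$, data processing gives
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}.$$
Thus events with vanishing probability under $\tilde{\mathbb P}$ also have vanishing probability under $\mathbb P$.

Under $\tilde{\mathbb P}$, enforcement and Chebyshev's inequality for martingales give
$$\frac1T\sum_{t\le T}\Big(a_{1,t}-\mu-\frac\lambda{\kappa(\theta_t)}\Big)\to0\quad\text{in probability}.$$
This is a function of the transcript, so the convergence also holds under $\mathbb P$. Under $\mathbb P$, enforcement also gives $T^{-1}\sum_t(a_{1,t}-\mu-\lambda)\to0$.

Subtracting shows that $T^{-1}\sum_t(1-1/\kappa(\theta_t))\to0$ in $\mathbb P$-probability, and hence in expectation. All terms are nonnegative, and each round with $\|\theta_t\|\le\varepsilon$ contributes $\eta/(1+\eta)$. This proves the counting statement. It follows that
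$$\mathrm{Reg}_T\ge(1-o(1))\tfrac12L_0C_0^2T^{4/5}$$
for every $C_0$, which proves (i). ∎

### D.2 Upper Bound

Constants below may depend on $\alpha$, $L$ and $n$.

**Lemma 4.** *If two points of $\Theta(w_0)$ have first coordinates $p,p'$ and images $s,s'$, then $|p-p'|\le Cw_0^{-5}\|s-s'\|_\infty$.*

*Proof.* Let the points be $(p,w,\rho)$ and $(p',w',\rho')$. We may assume $p\ge p'$ and $p>0$. Put $\zeta=\|s-s'\|_\infty/(p|w|^5)$. It suffices to show that $p-p'\le C\zeta p$. This is immediate unless $\zeta$ is below a small constant, so assume that it is.

Since $|s_j|\ge C^{-1}p|w|$, we have $s_j'/s_j=1+O(\zeta w^4)$. With $v=\sin^2w\le1/4$,
$$\frac{s_1^5s_3^3}{s_2^8}=\frac{(3-4v)^3}{256(1-v)^4}=:e^{-\Lambda(v)},\qquad\Lambda'(v)=\frac{4v}{(1-v)(3-4v)}\ge\frac{4v}3.$$
Writing $v'=\sin^2w'$, we obtain
$$\tfrac23|v^2-v'^2|\le|\Lambda(v)-\Lambda(v')|=O(\zeta v^2).$$
Thus $v'/v=1+O(\zeta)$. The identities
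$$\rho^3=\frac{s_2}{2s_1\sqrt{1-v}},\qquad p=\frac{|s_1|}{\rho\sqrt v}$$
now give $p'/p=1+O(\zeta)$. ∎

**Enforcement.** Fix an epoch and a user, and let $p$ be his realized fraction of cooperative rounds. Put
$$w=z\,\partial_1F(\theta),\qquad\rho=e^{-z^2\Sigma_{11}(\theta)/2}.$$
Since $\|\theta-\theta^*\|\le3$, we have $|w|\le1/2$. By strong convexity, $w$ increases with $U$ at rate at least $z\alpha\varepsilon$. Hence $\Pr(|w|<w_0)\le1/M$.

Given the past and the user's choice, $\sin(jz\langle e_1,Y_{k,t}\rangle)$ has mean $b_{k,t}\,\rho^{j^2}\sin(jw)$ and variance at most one. Orthogonality of martingale increments gives
$$\mathbb E\|\hat s_k-s(p,w,\rho)\|_\infty\le3/\sqrt N.$$
When $|w|\ge w_0$, the true parameter lies in $\Theta(w_0)$. The fitted image is then within $2\|\hat s_k-s(p,w,\rho)\|_\infty$ of the true image. By Lemma 4,
$$\mathbb E|\hat p_k-p|\le\frac1M+\frac C{w_0^5\sqrt N}=O(1/M).$$

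Match the effort in each epoch with the rewards in the next. Up to any round of block $i$, the estimation errors contribute $O(2^i/M)$ in expectation. The unmatched epochs contribute $O(N)$, and the reward lotteries contribute $O(2^{i/2})$. Since $M_i\to\infty$, the total error is $o(T)$, uniformly over instances and user strategies.

**Regret.** Let $\bar p$ be the cooperative fraction of all reports in an epoch. Then $\bar Y=\bar p\,\nabla F(\theta)+W$, with $\mathbb E\|W\|^2\le2n/N$. A gradient step of size $\bar p/L$ contracts distances by the factor $1-\alpha\bar p/L$. Therefore
$$\|\bar\theta_{\rm new}-\theta^*\|\le\Big(1-\frac{\alpha\bar p}L\Big)\|\bar\theta-\theta^*\|+\varepsilon+\frac{\|W\|}L.$$

Over block $i$, the additive terms sum to $O(M_i^32^{-i/10})$ in root mean square. If at least half of the reports are cooperative, the contraction factors multiply to at most $e^{-\alpha M_i/(2L)}$, which is eventually below $1/2$. Let $D_i$ be the root mean square of $\|\bar\theta-\theta^*\|$ at the start of block $i$. For large $i$,
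$$D_{i+1}\le D_i/2+O(M_i^32^{-i/10}).$$

Since $M_i$ is nondecreasing, $D_i=O(M_i^32^{-i/10})$. The same bound holds for every broadcast point in the block. By smoothness, the block has regret $O(M_i^62^{4i/5})$.

Finally, choose $M_i\to\infty$ slowly enough that, for large $i$,
$$M_i^6\le\inf_{T\ge2^i}G(T)/T^{4/5}.$$
Summing over blocks gives $\mathrm{Reg}_T=O(G(T))$, which proves (ii). ∎
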